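# Pruning the catalog of ordered means, with a matching lower bound under the strong exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamma ranking clusters genes by fitting a mixture with one component for every ranking, ties allowed, of $p$ group means. The log likelihood is concave, but there are $(p!)^{1+o(1)}$ components. We ask how much of this cost can be avoided. The setting is a balanced design with a fixed number of replicates, fixed shared parameters with integer shapes, and polynomially many genes. If measurements are rationals of $O(\log p)$ bits, an explicit list of $(p!)^{2/3+o(1)}$ components supports every maximum likelihood estimate, and the model can be fitted to inverse polynomial accuracy in time $(p!)^{2/3+o(1)}$. Under the strong exponential time hypothesis, the exponent $2/3$ is optimal in the worst case, even for approximating the maximal log likelihood of $G$ genes to within $G^{1-\epsilon}$. When measurements may have polynomially many bits, both statements hold with exponent $3/4$. Unconditionally, the number of most likely rankings of a single gene can come arbitrarily close to the same exponents.

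*Key words:* Gamma ranking, mixture model, order statistics, safe screening, strong exponential time hypothesis.

## 1. Introduction

When expression is measured in several cellular states, genes may be grouped by the way their means are ordered across the states. Newton and Chung (2010) turned this idea into a procedure called gamma ranking. Each pattern of equalities and inequalities among $p$ means indexes one component of a mixture. Each component density is computed quickly from a negative-binomial formula [see also Henery (1983)], and the log likelihood is concave in the mixing proportions.

The remaining obstacle is the catalog of patterns, which has more than $p!$ members. Beyond five groups, Newton and Chung shortened it with a preliminary fit, and they noted that this filter can change cluster assignments. There is reason to hope for much more. Some maximum likelihood estimate uses no more components than there are genes [Lindsay (1983)], and optimization over orderings often yields to dynamic programming in time $2^{O(p)}$.

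Existing theory does not decide the matter. Convex solvers for mixing proportions take the list of components as input [e.g., Koenker and Mizera (2014), Zhang et al. (2022)]. Certified computation without a prescribed list has been developed for Gaussian location mixtures [Polyanskiy and Sellke (2025)]. Fitting a prescribed number of Gaussian components is NP-hard [Tosh and Dasgupta (2018)], but that problem is not concave. Closest to our purpose are conditional bounds excluding time $2^{o(p\log p)}$ for constraint problems on permutations [Lokshtanov, Marx and Saurabh (2018), Kim and Gonçalves (2013)]. Those problems allow constraints to be imposed directly on an ordering. In gamma ranking one may choose only the data, which act through a smooth likelihood at a fixed noise level.

This paper finds the worst-case exponent of the fitting problem, assuming the strong exponential time hypothesis, for balanced designs with fixed parameters and polynomially many genes (Section 2). The catalog can be pruned, with no change in the estimate, to a power $\gamma$ of its size, where $\gamma$ runs from $2/3$ to $3/4$ with the length of the measurements (Section 3). An unconditional example shows that the most likely patterns of one gene can be essentially this numerous (Section 4). The example then supports a reduction from satisfiability, which gives the matching conditional lower bound (Section 5). We know of no earlier bound of either kind for this model.

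## 2. Mixture model and data classes

There are $p$ groups with $m$ replicates each. A *structure* is a map $\eta$ from the groups onto a set of *levels* $\{1,\ldots,K_\eta\}$. Given $\eta$, let $\Psi_1>\cdots>\Psi_{K_\eta}$ be an ordered sample from the gamma distribution with shape $\alpha_0$ and rate $\lambda_0=\alpha_0\nu_0$. Group $j$ has inverse mean $\psi_j=\Psi_{\eta(j)}$, and its measurements are conditionally independent Gamma$(\alpha,\alpha\psi_j)$ variables. The positive integers $m,\alpha,\alpha_0$ and the positive rational $\nu_0$ are arbitrary but fixed.

Put $a=m\alpha$ and $\phi(d)=e^d-1-d$. If a gene $x$ has group averages $y_1,\ldots,y_p$, its component density $f(x|\eta)$ is, up to a factor free of $\eta$,

$$
Z(\eta)=E\exp\Big\{-a\sum_{j=1}^p\phi\big(\log (y_j\psi_j)\big)\Big\}. \tag{1}
$$

We call $a\sum_j\phi(\log(y_j\psi_j))$ the *loss*. For rational data, $f(x|\eta)$ is rational and is computed in polynomial time by the recursion of Newton and Chung [(2010), Theorems 1 and 2]. With $G$ genes, the function to be maximized over probability vectors $\pi$ is

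$$
l(\pi)=\sum_{g=1}^G\log f_\pi(x_g),\qquad f_\pi(x)=\sum_\eta\pi_\eta f(x|\eta).
$$

The number of structures lies between $p!$ and $2^{p-1}p!$, so one pass through the catalog costs $(p!)^{1+o(1)}$ on inputs of polynomial size.

For rational $\beta\ge0$ and an integer $c\ge1$, let $\mathcal D(\beta,c)$ be the class of data sets with $G\le p^c$ in which each measurement is a ratio of positive integers at most $e^L$, where $L=cp^\beta\log p$. Thus $\beta=0$ means $O(\log p)$ bits per measurement. Define

$$
\kappa=\min\Big\{\frac{1+\beta}{3},\frac12\Big\},\qquad
\gamma=\frac{1+\kappa}{2}=\min\Big\{\frac23+\frac\beta6,\frac34\Big\}.
$$

Throughout, $p$ is large, and $C$ denotes a positive constant that may depend on fixed parameters and may change from line to line.

## 3. Pruning the catalog

Let $u_j$ be the probability that a Gamma$(\alpha_0,\lambda_0)$ variable exceeds $1/y_j$. This is the prior quantile of the observed average. A structure with $K$ levels can compete with the best one only if it puts most groups $j$ near level $Ku_j$.

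**Theorem 1.** *For every gene with group averages in $[e^{-L},e^L]$ and every structure $\eta$,*

$$
\log\frac{f(x|\eta)}{\max_{\eta'}f(x|\eta')}\le Cp^\kappa\log^3p-\frac1{Cp^2}\sum_{j=1}^p\{\eta(j)-K_\eta u_j\}^2 .
$$

The data need not come from the model. The proof compares $\eta$ with a structure that has only about $p^\kappa$ levels (Appendix A).

A structure that receives positive fitted weight must have at least $1/G$ of the best likelihood for some gene. Theorem 1 confines such structures to a small union of lattice balls.

**Theorem 2.** *For data in $\mathcal D(\beta,c)$, one can compute in time $(p!)^{\gamma+o(1)}$ both a list of structures that contains the support of every maximizer of $l$, and a probability vector $\pi$ with $l(\pi)\ge\max l-p^{-c}$.*

The proof is in Appendix B. The pruning is safe in the sense of El Ghaoui, Viallon and Rabbani (2012). Restricting the model to the list preserves the maximum likelihood estimates, and hence the posterior probabilities and the clusters that they define.

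## 4. Most likely structures

One might suspect that the term $p^\kappa$ in Theorem 1 is an artifact of the proof. The following example shows that its exponent cannot be lowered.

**Theorem 3.** *For every $\beta$ and $\epsilon>0$ there is a $c$ such that, for infinitely many $p$, the class $\mathcal D(\beta,c)$ contains a gene $x$ for which $f(x|\eta)$ is maximized by at least $(p!)^{\gamma-\epsilon}$ structures.*

The idea is to give the same observed value to each run of about $p^\gamma$ groups. If an optimal structure puts the members of a run on different levels, then all their permutations are optimal too. The difficulty is that equal observations invite a tie.

What resists the tie is the factor $K_\eta!$ in the density of the ordered sample. Suppose that about $p^\kappa$ levels are forced far into the tail of the prior. Together they contribute a factor near $K_\eta^{\,p^\kappa}$, so every further level earns about $p^{\kappa-1}$ in log likelihood. Spreading a run of length $b$ over distinct levels costs about $(b/p)^2$ per group. The two effects balance at $b=p^\gamma$. Appendix C proves the theorem, using an extremal choice of the gene to pass from this approximate balance to exact optimality.

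## 5. Limits to computation

A large set of tied structures does not by itself make fitting difficult. To obtain a lower bound for all algorithms, we use the strong exponential time hypothesis (SETH) of Impagliazzo and Paturi (2001). It asserts that for every $\epsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $v$ variables cannot be decided in time $O(2^{(1-\epsilon)v})$. Algorithms here are deterministic.

**Theorem 4.** *Assume SETH. For every $\beta$ and $\epsilon_0\in(0,1/2)$ there is a $c$ such that no algorithm approximates $\max l$ to within $G^{1-\epsilon_0}$ on all of $\mathcal D(\beta,c)$ in time $O\big((p!)^{\gamma-\epsilon_0}\big)$.*

The same exponent applies to finding nearly optimal proportions, since $l(\pi)$ can be evaluated from a list of the nonzero weights. The theorem holds for every fixed choice of $m,\alpha,\alpha_0,\nu_0$, including designs without replication.

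The reduction stores a truth assignment in the order of the groups within runs (Appendix D). Encoding a value by a position among markers follows Kim and Gonçalves (2013). Our task is to make the likelihood read these positions using polynomially many genes. The tool is an elementary property of uniform order statistics: the mean product of a spacing and an order statistic jumps according to which of the two comes first. Polynomials of bounded degree can therefore detect exact ranks in expectation. Perturbed copies of the gene in Theorem 3 implement these polynomials.

## 6. Concluding remarks

Concavity and fast component evaluation do not make gamma ranking a $2^{O(p)}$ computation, unless SETH fails. In the setting considered they do allow a polynomial saving in the size of the catalog, and Theorems 2 and 4 identify its exponent. The results are asymptotic, and we claim no practical saving for the eight or fewer groups in the examples of Newton and Chung (2010).

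The lower bound concerns worst-case data and the fitted likelihood. It leaves open the cost for data drawn from the model, and the cost of reporting cluster labels without the proportions. The Poisson version of gamma ranking would also need a separate analysis, since its posterior shapes depend on the data.

## Appendix A: Proof of Theorem 1

Let $\omega(v)\propto\exp(\alpha_0v-\lambda_0e^v)$ be the density of the logarithm of a Gamma$(\alpha_0,\lambda_0)$ variable, and let $W$ be its survival function. The density is bounded and log-concave, with

$$
(\log\omega)'\le\alpha_0,\qquad \min\{W,1-W\}\le C\omega. \tag{2}
$$

Put $z_j=-\log y_j$, so that $u_j=W(z_j)$. The function $\phi$ is convex, with $\phi'>-1$ and $\phi(d)\ge\min(1,d^2)/3$. If $v_-\le v\le v_+$ and $h=v_+-v_-$, then for every $z$,

$$
\min_\pm\phi(v_\pm-z)\le\phi(v-z)+\min(h,h^2). \tag{3}
$$

To see this, take a random $Y\in\{v_-,v_+\}$ with $Ee^Y=e^v$. Then $E\phi(Y-z)-\phi(v-z)=\log Ee^{Y-EY}$. This is at most $h$, and at most $h^2/8$ by Hoeffding's lemma.

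*A charge for levels.* Let $B=\beta+4$ and $J=\{v:\omega(v)\ge p^{-B}\}$. This is an interval, and after enlarging $c$ we may assume $J\subset[-L,L]$. Define

$$
\chi(v)=\max\{0,-\log(p^B\omega(v))\}\qquad(|v|\le L),
$$

and extend $\chi$ continuously by constants. By (2),

$$
\int\omega(e^\chi-1)\le(2L+C)p^{-B}\le p^{-2}. \tag{4}
$$

Also $\chi(v)\ge|v|/2$ when $C_0\log p\le|v|\le L$, for a constant $C_0$. For $\theta\in\mathbb R^p$ set

$$
H(\theta)=a\sum_j\phi(\theta_j-z_j)+\sum_{v\in\{\theta_1,\ldots,\theta_p\}}\chi(v),
$$

where each distinct value is charged once. The function $H$ is lower semicontinuous and does not increase under projection onto $[-L,L]^p$. It therefore attains its minimum $H_*$ at a point $\theta^*$ of that cube.

*A lower bound for the best structure.* Consider a band $[T,2T]$ or $[-2T,-T]$, with $C_0\log p\le T\le L$, that contains $n+2\ge3$ distinct values of $\theta^*$. Among its $n$ interior values, some $v$ is taken by at most $3p/n$ coordinates and has its two neighbors at distance $h\le6T/n$ from each other. Moving these coordinates to the neighbors cannot lower $H$. By (3),

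$$
T/2\le\chi(v)\le(3ap/n)\min(h,h^2).
$$

Hence $n\le C\min\{p^{1/2},(pL)^{1/3}\}\le Cp^\kappa\log p$. The range $C_0\log p\le |v|\le L$ is covered by $O(\log p)$ bands.

Divide the remaining range into bins of width $p^{-1/3}$. In each bin keep only the smallest and largest values of $\theta^*$, and move the other coordinates by (3). The result is a vector $\theta$ with $H(\theta)\le H_*+ap^{1/3}$ and with distinct values $v_1>\cdots>v_K$, where $K\le Cp^\kappa\log^2p$.

For the structure defined by $\theta$, restrict the integral (1) to the box

$$
v_k-k/p^2<\log\Psi_k<v_k-(k-1)/p^2,\qquad k=1,\ldots,K. \tag{5}
$$

This box respects the ordering. On it the loss exceeds its value at $\theta$ by at most $a$, and $\omega(\log\Psi_k)\ge e^{-\alpha_0/p}p^{-B}e^{-\chi(v_k)}$. Thus

$$
\max_\eta\log Z(\eta)\ge-H_*-Cp^\kappa\log^3p. \tag{6}
$$

*An upper bound for any structure.* Given any $\theta$, let $t_j$ be the point of $J$ nearest to $z_j$. Move $\theta_j$ to $t_j$, unless $\theta_j$ and $z_j$ lie outside $J$ on the same side. No charge is added. For a moved coordinate, $t_j$ lies between $\theta_j$ and $z_j$, so convexity shows that the loss falls by at least $a\phi(\theta_j-t_j)$. The function $W$ is bounded and Lipschitz, and it varies by at most $Cp^{-B}$ on either side of $J$. It follows that

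$$
H(\theta)\ge H_*-C+C^{-1}\sum_j\{W(\theta_j)-u_j\}^2. \tag{7}
$$

Fix $\eta$, write $K=K_\eta$, and let $\tilde E$ denote expectation when the log levels are an ordered sample from the density proportional to $\omega e^\chi$. With $\theta_j=\log\psi_j$, (4) gives $Z(\eta)\le2\tilde Ee^{-H(\theta)}$. Put

$$
\Delta=\max_k|W(\log\Psi_k)-k/K|,\qquad D^2=p^{-1}\sum_j\{\eta(j)/K-u_j\}^2.
$$

By (4) and the Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)], the event $\Delta>t+p^{-2}$ has probability at most $2e^{-2Kt^2}$. If $D\ge4p^{-2}$, then $\Delta\le D/2$ except with probability $2e^{-KD^2/8}$. When $\Delta\le D/2$, the sum in (7) is at least $pD^2/4$. Therefore

$$
Z(\eta)\le C\exp(-H_*-KD^2/C),
$$

and this is immediate also when $D<4p^{-2}$. Since $KD^2\ge p^{-2}\sum_j\{\eta(j)-Ku_j\}^2$, comparison with (6) completes the proof. ∎

## Appendix B: Proof of Theorem 2

Put $d_\eta(\pi)=G^{-1}\sum_gf(x_g|\eta)/f_\pi(x_g)$. At a maximizer $\hat\pi$, the first-order conditions give $d_\eta(\hat\pi)\le1$, with equality on the support [Lindsay (1983)]. The inequalities imply $f_{\hat\pi}(x_g)\ge G^{-1}\max_\eta f(x_g|\eta)$ for every $g$. Equality implies that each $\eta$ in the support has $f(x_g|\eta)\ge f_{\hat\pi}(x_g)$ for some $g$.

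By Theorem 1 and the Cauchy–Schwarz inequality, such an $\eta$ lies within $\ell_1$ distance $R=\lceil Cp^{1+\gamma}\log^{3/2}p\rceil$ of an integer rounding of $(K_\eta u_{g,j})_j$. There are $Gp$ centers, one for each gene and number of levels. Each ball contains at most

$$
2^p\binom{R+p}{p}=(p!)^{\gamma+o(1)}
$$

lattice points. Enumerate them and retain those that are structures, obtaining a list $\mathcal S$.

Run the EM iteration $\pi^{t+1}_\eta=\pi^t_\eta d_\eta(\pi^t)$ from the uniform distribution on $\mathcal S$. Its rate follows from a standard telescoping argument [cf. Arimoto (1972), Csiszár and Tusnády (1984)]. For $\eta$ in the support of $\hat\pi$, apply Jensen's inequality with weights $f(x_g|\eta)/\{Gf_{\hat\pi}(x_g)\}$. Averaging over $\eta$ gives

$$
\sum_\eta\hat\pi_\eta\log\frac{\pi_\eta^{t+1}}{\pi^t_\eta}\ge\frac{l(\hat\pi)-l(\pi^t)}G .
$$

The left sides sum to at most $\log|\mathcal S|$, so the best of $T$ iterates has error at most $G\log|\mathcal S|/T$. Rounding each iterate to relative accuracy $\epsilon'$ adds $O(G\epsilon')$ to this bound. Polynomially many iterations and bits therefore suffice. ∎

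## Appendix C: The base gene and proof of Theorem 3

The classes $\mathcal D(\beta,c)$ increase with $\beta$, so here and in Appendix D we may assume $\beta\le1/2$. Then $\kappa=(1+\beta)/3\ge\beta$. Fix a rational $\epsilon\in(0,1/40)$, let $P$ be a large integer, and put $b=\lfloor P^{\gamma-\epsilon}\rfloor$.

All replicates in a group will have the same value. A structure is *sorted* if $y_i<y_j$ implies $\eta(i)\le\eta(j)$. It is *leading* if $Z(\eta)\ge(1-P^{-5})Z^*$, where $Z^*=\max_\eta Z(\eta)$. Posterior expectation given the gene and $\eta$ is written $E_\eta$.

**Lemma 1.** *In time $2^{O(P)}$ one can construct a gene with $p=(1+o(1))P$ groups, whose values are multiples of $P^{-3}$ not exceeding $2P^4e^{P^\beta}$, with the following properties.*

1. *There are at least $(1-3\epsilon)P/b$ runs. Each run consists of all groups having one value in $[1/C,C]$, and has between $(1-\epsilon)b$ and $b$ members. Each run has two further groups as its own guards, and no other group shares the value of a guard.*
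2. *Every leading structure is sorted. In it, the members of each run are alone in their levels, and these are exactly the levels strictly between those of the two guards.*
3. *Under every leading structure, with posterior probability at least $1/2$, all run members and guards have $\psi_j\in[1/C,C]$, and the inverse means of the two guards of each run differ by at least $P^{-3}$.*

**Proof.** *The initial gene.* There are $P$ *bulk* groups. Define $z_j$ by $W(z_j)=j/(P+1)$, and let $y_j$ be a multiple of $P^{-3}$ within $P^{-3}$ of $e^{-z_j}$. Among the indices in $[\epsilon P,(1-\epsilon)P]$, form as many disjoint stretches of $b+2$ consecutive indices as possible. The ends of a stretch are guards. Its interior is a run, and all values in the run are reset to the first one.

Next put

$$
n=\lfloor P^{\kappa-\epsilon}\rfloor,\qquad M=\lfloor P^{1-\kappa+\epsilon/2}\rfloor,\qquad h=P^{\beta-\kappa}.
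$$

For $i=1,\ldots,n$, add $M$ *tail* groups with a common integer value $Y_i$ within 1 of $P^4e^{ih}$. There are $nM=o(P)$ tail groups, and the numbers $\log Y_i$ are at least $h/2$ apart.

Bulk values lie between $1/(C\log P)$ and $CP$. Since $\omega$ is bounded, $z_j-z_{j+1}\ge1/(CP)$. Thus any two distinct values in the gene differ by a factor of at least $1+P^{-2}$. The final gene will be obtained by deleting some run members.

*Sorting.* This step applies after any such deletion. The posterior density of the levels is proportional to $\prod_k\Psi_k^{a_k-1}e^{-\lambda_k\Psi_k}$ on the ordered cone, where

$$
a_k=\alpha_0+a|\eta^{-1}(k)|,\qquad\lambda_k=\lambda_0+a\sum_{\eta(j)=k}y_j.
$$

Put $D_k=\Psi_k-\Psi_{k+1}$, with $\Psi_{K_\eta+1}=0$, and $\Lambda_k=\lambda_1+\cdots+\lambda_k$. In these variables the density is a polynomial with nonnegative coefficients times $\exp(-\sum_k\Lambda_kD_k)$. Hence

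$$
D_k\text{ is stochastically at least an exponential variable of rate }\Lambda_k. \tag{8}
$$

If $\eta$ is not sorted, then for some $k$ the largest value $y_j$ in levels $1,\ldots,k$ exceeds a value $y_i$ in a later level. We have $\Lambda_k\le Cy_jP\log P$. Exchanging $i$ and $j$ multiplies $Z$ by

$$
E_\eta\exp\{a(y_j-y_i)(\psi_j-\psi_i)\}\ge1+(y_j-y_i)/\Lambda_k\ge1+P^{-4}.
$$

So leading structures are sorted. Up to permutations of groups with equal values, there are $2^{p-1}$ sorted structures, and $Z^*$ can be evaluated in time $2^{O(P)}$.

*The extremal choice.* Let $Z^*(S)$ be the maximum of (1) when only the set $S$ of run members is retained. Choose $S$ to maximize

$$
\log Z^*(S)-|S|/P
$$

to within $1/(2P)$. This takes time $2^{O(P)}$ and defines the final gene.

Suppose a retained run member shares its level under $\eta$. Deleting it leaves the number of levels unchanged and cannot decrease (1). The choice of $S$ then gives $\log Z(\eta)\le\log Z^*-1/(2P)$, so $\eta$ is not leading. Together with sorting, this proves property 2. The choice also ensures that $Z^*$ is at least $e^{-2}$ times the maximum for the initial gene.

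*A competitor for the initial gene.* Consider the bulk alone, in the strict order $1,\ldots,P$. Then $W(\log\Psi_j)$ is the $j$th uniform order statistic. Its logit is distributed as $\log\Gamma_j-\log\Gamma'_{P+1-j}$, for independent unit-rate gamma variables with the indicated shapes. By (2), the inverse of $\operatorname{logit}W$ is Lipschitz. Since $E\log^2(\Gamma_j/j)\le C/j$,

$$
E\sum_j(\log\Psi_j-z_j)^2\le C\log P.
$$

Also $|\log y_j+z_j|\le Cb/P$. With probability at least $1/2$, the numbers $d_j=\log(y_j\Psi_j)$ therefore satisfy

$$
\max_j|d_j|\le C\sqrt{\log P},\qquad\sum_jd_j^2\le C(\log P+b^2/P).
$$

On this event $\Psi_P>P^{-2}$, and the bound $\phi(d)\le d^2e^{|d|}$ shows that the loss is at most $nP^{-\epsilon/2}$.

Let $\tau$ be a structure on the tail alone, with $t$ levels, and suppose its value in (1) satisfies $Z_{\rm tail}(\tau)\ge\exp(-P^{3/2})$. A tail level with inverse mean at least $P^{-2}$ causes loss at least $P^2/2$. That event contributes less than half of $Z_{\rm tail}(\tau)$. Place $\tau$ after the strictly ordered bulk, and integrate only where $P^{-2}$ separates the two sets of levels. We obtain

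$$
Z^*\ge\frac1{4e^2}\binom{P+t}{t}Z_{\rm tail}(\tau)\exp(-nP^{-\epsilon/2}). \tag{9}
$$

If $\tau$ has one level for each $Y_i$, a box as in (5) gives $\log Z_{\rm tail}(\tau)\ge-CnP^\beta\log P$. As $\kappa+\beta\le1$,

$$
-\log Z^*\le CnP^\beta\log P=o(P). \tag{10}
$$

*Few groups are deleted.* Take an optimal structure for the final gene, and suppose $t$ of its levels contain tail groups. Each log level is at distance less than $h/4$ from at most one of the numbers $-\log Y_i$. If $t<n/2$, the loss is therefore always at least $nMh^2/C\ge nP^{\beta+\epsilon/2}/C$. This contradicts (10), so $n/2\le t\le P$.

These $t$ levels come last, by sorting. Let $\tau$ be the induced structure on the tail, and let $d$ be the number of deleted groups. At most $P-d$ levels precede those of $\tau$. Dropping the bulk loss and the order constraint between the two sets of levels gives

$$
Z^*\le\binom{P-d+t}{t}Z_{\rm tail}(\tau).
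$$

In particular $Z_{\rm tail}(\tau)\ge4^{-P}Z^*$, so (9) applies to this $\tau$. Thus

$$
\Big(1+\frac d{2P}\Big)^t\le\prod_{i=1}^t\frac{P+i}{P-d+i}\le4e^2\exp(nP^{-\epsilon/2}),
$$

and $d=o(P)$. Only $o(P/b)$ runs lose more than $\epsilon b$ members. Reserving the words run and guard for the other stretches gives property 1.

*Posterior location.* Groups with initial indices in $[\epsilon P/2,\epsilon P)$ or $((1-\epsilon)P,(1-\epsilon/2)P]$ are never deleted, and their values lie in a fixed compact subinterval of $(0,\infty)$. Suppose a guard or run member has $\psi_j\notin[1/C,C]$, with $C$ large. By sorting, one of these two sets then has loss at least $\epsilon P/3$. By (10), this has posterior probability $o(1)$ under any leading structure.

Finally, the level $k$ of a run member has $\Lambda_k\le CP$. By (8), all such levels have $D_k\ge P^{-3}$, except with probability $O(1/P)$. This proves property 3. ∎

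Permuting the members of each run in an optimal structure produces distinct optimal structures, by property 2. The logarithm of their number is at least

$$
(1-3\epsilon)(1-\epsilon)(\gamma-\epsilon-o(1))P\log P\ge(\gamma-5\epsilon)\log p!.
$$

Since $\epsilon$ can be arbitrarily small, Theorem 3 follows. ∎

## Appendix D: Proof of Theorem 4

We may assume that $\epsilon_0$ is rational. Put $\epsilon=\epsilon_0/20$, and take $k$ from SETH for this $\epsilon$.

The sparsification lemma [Impagliazzo, Paturi and Zane (2001), Corollary 1] expresses a $k$-CNF formula in $v$ variables as a disjunction of at most $2^{\epsilon v}$ such formulas with $O(v)$ clauses each, in time $2^{\epsilon v}\operatorname{poly}(v)$. Branch on the $\lfloor\epsilon v\rfloor$ most frequent variables of each. It then suffices to decide $2^{2\epsilon v}$ formulas in which every variable occurs in at most a constant number $D$ of clauses.

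Fix one of these formulas. Let $P$ be the least integer with $(\gamma-7\epsilon)P\log_2P\ge v$, and construct the gene $y$ of Lemma 1.

*Encoding assignments.* Put $s=\lfloor(\gamma-2\epsilon)\log_2P\rfloor$ and $q=2^s=o(b)$. In each run designate $q+1$ ordered pairs of members as *markers*. The other members, at least $(1-2\epsilon)b$ of them, are *carriers*.

Color the variables greedily with $kD$ colors so that variables sharing a clause have different colors. Reserve one run. Assign the variables to carriers in the other runs, at most $s$ to a carrier, so that each run receives a single color. There is room, because

$$
\{(1-3\epsilon)P/b-kD-1\}(1-2\epsilon)bs\ge(\gamma-7\epsilon)P\log_2P.
$$

A *template* specifies, for each run, ranks $1=r_0<r_1<\cdots<r_q=b'-1$ that are at least two apart, where $b'$ is the size of the run. Marker pair $i$ is *in place* if it occupies ranks $r_i,r_i+1$ within the run. The ranks between pairs $i-1$ and $i$ form cell $i$.

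When all markers are in place, the cell of a carrier determines its $s$ bits through a fixed bijection. In the reserved run we require cells 1 and 2 to be nonempty. One carrier there is a *switch*, which is on in cell 1 and off elsewhere. There are at most $2^p$ templates, and every truth assignment is represented, with the switch off, under some template. We construct one data set for each template.

*Reading ranks.* For a run with common value $y_0$, put $\lambda=\lambda_0+ay_0$ and $A=\alpha_0+a$. Let

$$
V(\psi)=e^{-\lambda\psi}\sum_{i=0}^{A-1}\frac{(\lambda\psi)^i}{i!}
$$

be the Gamma$(A,\lambda)$ survival function. Set $T_j=V(\psi_j)$ for the members of the run. Define $T_-$ and $T_+$ in the same way for its lower and upper guards, and put

$$
Y=T_+-T_-,\qquad\sigma=\frac{Y^2}{(b'+1)(b'+2)}.
$$

Let $\eta$ be leading, and condition its posterior on all levels not occupied by run members. By property 2 of Lemma 1, the runs are then independent, and in each run the $T_j$ are the order statistics of a uniform sample on $(T_-,T_+)$. Always $\sigma\le1$. By property 3, with posterior probability at least $1/2$ every run has $\sigma\ge P^{-8}$.

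Two distinct uniform spacings have conditional mean product $\sigma$, and each has conditional mean square $2\sigma$. If group $j$ has rank $r$ in its run, then $X=T_j-T_-$ is the sum of the first $r$ spacings. Consequently, for any prescribed rank $r_*$,

$$
X^2-\frac{2r_*+1}{b'+2}XY+r_*^2\sigma\quad\text{has conditional mean}\quad\sigma(r-r_*)^2. \tag{11}
$$

Let $S_i$ be the $T$-value of the second marker in pair $i$ minus that of the first. If the markers are in place, $S_iX$ has conditional mean $\sigma(r+1[r_i<r])$. So for a carrier $j$,

$$
(S_{i-1}-S_i)X\quad\text{has conditional mean}\quad\sigma\,1[j\text{ is in cell }i]. \tag{12}
$$

Define three polynomials in the $T$-values.

- $Q_1$ is the sum of the polynomials (11) over all markers, with their prescribed ranks.
- $Q_2$ has one term for each clause. For each literal, sum the polynomials (12) of its carrier over the cells that falsify it. Multiply these sums together, and multiply by the corresponding sum over the cells in which the switch is off.
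- $Q_3$ is the polynomial (12) for the switch and cell 1.

The factors in a clause term belong to different runs, so their conditional means multiply. There are at most $P^2$ clauses, and hence $|Q_2|\le P^{k+3}$. Also $|Q_3|\le2$. Put

$$
\rho=P^{-8(k+2)},\qquad Q=Q_1+\rho Q_2+\rho^2Q_3.
$$

For a leading structure there are four cases.

| Arrangement within runs | Value of $E_\eta Q$ |
|---|---|
| Some marker out of place | at least $P^{-8}/2-\rho P^{k+3}-2\rho^2\ge\rho^2$ |
| Markers in place, switch off, some clause false | at least $\rho P^{-8(k+1)}/2\ge\rho^2$ |
| Markers in place, switch on | $\rho^2E_\eta\sigma\in[\rho^2P^{-8}/2,\ \rho^2]$ |
| Markers in place, switch off, all clauses true | $0$ |

In the third row, $\sigma$ belongs to the reserved run. Its expectation is unchanged by permutations of groups with equal values.

*Passing to exponentials.* Fix a large integer $N$, and take $P$ large relative to $N$. In the polynomial factor of $V$, replace $\psi$ by

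$$
\psi^{(N)}=P\sum_{i=1}^N\frac{(1-e^{-\psi/P})^i}{i}.
$$

The derivative of $\psi-\psi^{(N)}$ is $(1-e^{-\psi/P})^N$, so $0\le\psi-\psi^{(N)}\le\psi^{N+1}P^{-N}$. The modified function is uniformly within $C_NP^{-N}$ of $V$. It is a rational combination of the functions $e^{-(\lambda+i/P)\psi}$, $0\le i\le AN$, with coefficients of absolute sum at most $C_NP^A$.

The polynomial $Q$ has degree at most $2k+2$, and its coefficients have absolute sum at most $P^C$. Substitution therefore gives a function

$$
\tilde Q=\sum_{\xi\in\Xi}c_\xi e^{-\xi\cdot\psi}.
$$

Here $\Xi$ is the set of all vectors in $[0,C]^p$ that have at most $2k+2$ nonzero coordinates, are supported on run members and guards, and have entries that are multiples of $1/(d_0P^3)$, where $d_0$ is the denominator of $\lambda_0$. This set is invariant under permutations of groups with equal values. There is an integer $B$, *independent of $N$*, such that

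$$
|\Xi|\le P^B,\qquad\sum_\xi|c_\xi|\le P^B,\qquad\sup|Q-\tilde Q|\le P^{B-N}. \tag{13}
$$

Put $\delta=P^{-B-6}$ and define

$$
w_\xi=1[\xi=0]+\delta-\delta^2c_\xi,\qquad Z_\xi(\eta)=Z(\eta)E_\eta e^{-\xi\cdot\psi}.
$$

The weights are positive, and

$$
F(\eta):=\sum_\xi w_\xi Z_\xi(\eta)=Z(\eta)+\delta\sum_\xi Z_\xi(\eta)-\delta^2Z(\eta)E_\eta\tilde Q \tag{14}
$$

satisfies $Z(\eta)\le F(\eta)\le(1+2P^{-6})Z(\eta)$. In particular, every structure with $F(\eta)\ge Z^*$ is leading.

By (1), $Z_\xi(\eta)$ is proportional in $\eta$ to the likelihood of the gene with values $y+\xi/a$. Apart from the common factor $e^{ap}$, it is a rational number computable in polynomial time.

*A reference structure.* List the groups by increasing value, ordering each run so that its markers are in place and the switch is on. Among the $2^{p-1}$ structures obtained by cutting this list into consecutive levels, find one, $\eta_0$, that maximizes $F$.

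Every sorted structure $\eta$ can be turned into one of these structures, $\eta'$, by permuting groups with equal values. This preserves the first two terms of (14). It follows that $F(\eta_0)\ge Z^*$, and so $\eta_0$ is leading.

Suppose the formula is unsatisfiable. For leading $\eta$, the table gives $E_\eta Q\ge E_{\eta'}Q$, and (13) gives $F(\eta)\le F(\eta')+P^{-N}Z^*$. All other structures have $F(\eta)<Z^*$. Hence, for every template,

$$
\max_\eta F(\eta)\le(1+P^{-N})F(\eta_0). \tag{15}
$$

Suppose the formula is satisfiable. For some template, rearranging the runs of $\eta_0$ gives a structure $\eta_1$ in the last row of the table. If $N$ is large enough, then

$$
F(\eta_1)\ge(1+\zeta)F(\eta_0),\qquad\zeta=\delta^2\rho^2P^{-9}. \tag{16}
$$

The number $\zeta$ does not depend on $N$.

*The data set.* For each $\xi\in\Xi$, include

$$
n_\xi=\big\lceil P^Nw_\xi Z_\xi(\eta_0)/F(\eta_0)\big\rceil
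$$

copies of the gene with values $y+\xi/a$. For large $N$ we have $P^N\le G\le2P^N$, and the data belong to $\mathcal D(\beta,N+1)$.

Let $l_0$ be the log likelihood of the point mass at $\eta_0$, which can be evaluated to within 1 in polynomial time. Put $R_\xi(\pi)=\sum_\eta\pi_\eta Z_\xi(\eta)/Z_\xi(\eta_0)$. Property 3 of Lemma 1 gives $Z_\xi(\eta_0)\ge Z^*/C$, so $0<R_\xi\le C$. Moreover,

$$
l(\pi)-l_0=\sum_\xi n_\xi\log R_\xi(\pi),
$$

$$
\sum_\xi n_\xi\{R_\xi(\pi)-1\}=P^N\Big\{\sum_\eta\pi_\eta\frac{F(\eta)}{F(\eta_0)}-1\Big\}+O(P^B).
$$

Under (15), the inequality $\log R\le R-1$ gives

$$
\max l-l_0\le CP^B.
$$

Under (16), give weight $t$ to $\eta_1$ and weight $1-t$ to $\eta_0$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, the gain is at least $t\zeta P^N-CP^B-Ct^2P^N$. Taking $t$ to be a small constant multiple of $\zeta$ gives

$$
\max l-l_0\ge\zeta^2P^N/C-CP^B.
$$

Choose $N$ so large that $P^B+G^{1-\epsilon_0}=o(\zeta^2P^N)$. An approximation of $\max l$ to within $G^{1-\epsilon_0}$ then distinguishes the two cases.

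*Running time.* Suppose such an approximation could be computed on $\mathcal D(\beta,N+1)$ in time $O((p!)^{\gamma-\epsilon_0})$. Apply it to every template of every sparse formula. We have $P=o(v)$ and $\log_2p!=(1+o(1))v/(\gamma-7\epsilon)$. Satisfiability of the original formula would be decided in time

$$
2^{2\epsilon v}\,2^{O(P)}\,(p!)^{\gamma-20\epsilon}\le2^{(1-11\epsilon+o(1))v},
$$

contrary to the choice of $k$. ∎

## References

Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inform. Theory* **18** 14–20.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions* Suppl. **1** 205–237.

El Ghaoui, L., Viallon, V. and Rabbani, T. (2012). Safe feature elimination in sparse supervised learning. *Pac. J. Optim.* **8** 667–698.

Henery, R. J. (1983). Permutation probabilities for gamma random variables. *J. Appl. Probab.* **20** 822–834.

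Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *J. Comput. System Sci.* **62** 367–375.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63** 512–530.

Kim, E. J. and Gonçalves, D. (2013). On exact algorithms for the permutation CSP. *Theoret. Comput. Sci.* **511** 109–116.

Koenker, R. and Mizera, I. (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. *J. Amer. Statist. Assoc.* **109** 674–685.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

Lokshtanov, D., Marx, D. and Saurabh, S. (2018). Slightly superexponential parameterized problems. *SIAM J. Comput.* **47** 675–702.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

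Newton, M. A. and Chung, L. M. (2010). Gamma-based clustering via ordered means with application to gene-expression analysis. *Ann. Statist.* **38** 3217–3244.

Polyanskiy, Y. and Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: Certified computation and generic behavior. arXiv:2503.20193.

Tosh, C. and Dasgupta, S. (2018). Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *J. Mach. Learn. Res.* **18**(175) 1–11.

Zhang, Y., Cui, Y., Sen, B. and Toh, K.-C. (2022). On efficient and scalable computation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2208.07514.
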